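# A Multirate Fixed-Point Subgradient Splitting Method and the Deterministic Oracle Complexity of Convex Optimization over Split Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a nonsmooth convex function $f(x)+h(Ax)$ over a compact convex set, subject to $x\in\operatorname{Fix}T$ and $Ax\in\operatorname{Fix}S$, where $T$ is quasi-nonexpansive and $S$ is a cutter. Nimana's convergence theorem for this problem bounds a lower limit of objective values. Under the same hypotheses, we give a method that meets prescribed tolerances on the objective and on both fixed-point residuals. It uses function values and known bounds on the data. For small tolerances, its numbers of calls to $f$, $h$, $T$, $S$ and of products with $A,A^\top$ are simultaneously optimal, up to absolute constants, among deterministic methods with dimension-independent guarantees. Auxiliary projections are not counted. In particular, objective accuracy $\varepsilon$ and residual accuracy $\delta\ge\varepsilon$ cost $\Theta(1/(\varepsilon\delta))$ matrix products. If both operators are also $\sqrt{1+\theta}$-Lipschitz with $0\le\theta<1$, the cost is $\varepsilon^{-1}(1+\sqrt\theta/\delta)$, up to a factor $\log\log(1/\varepsilon)$. No constraint qualification, Lagrange multiplier or error bound is assumed.

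**Keywords:** bilevel optimization; split common fixed point; subgradient method; oracle complexity

**AMS Subject Classification:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

A linear inverse problem $Bx=b$ often has many least-squares solutions, and a convex criterion such as the fused lasso is used to choose among them. These solutions are the fixed points of the Landweber operator, so the choice is a convex minimization over a fixed-point set. If a linear image of the unknown is constrained too, as in the split common fixed point problem [4], one arrives at

$$
\text{minimize } F(x):=f(x)+h(Ax)\quad\text{subject to } x\in X\cap\operatorname{Fix}T,\ \ Ax\in\operatorname{Fix}S. \tag{1}
$$

Following the hybrid steepest descent method of Yamada [2] and the subgradient methods of Iiduka [3], Nimana [1] proposed a splitting method for (1). Theorem 1 of [1] states that its iterates $x_k$ and auxiliary points $y_k$ satisfy

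$$
\liminf_{k\to\infty}\big(f(Ty_k)+h(SAx_k)\big)\le F^*,
$$

where $F^*$ is the optimal value. This gives neither a rate nor feasibility. Indeed, for $X=[-1,1]$, $T=-I$, $A=S=I$ and $f=h=0$, the method started at $1$ alternates between $1$ and $-1$, while the only feasible point is $0$.

Quantitative results are known in related settings. Boţ, Chenchene, Csetnek and Hulett [5], and Boţ, Chenchene and Hulett [6], obtained rates for diagonal methods whose lower level is a convex program or a monotone inclusion. Polyak's switching rule [7] can be applied to the half-spaces that $T$ and $S$ provide. It needs a number of iterations quadratic in the inverse tolerances, and this also bounds its number of matrix products.

Sliding methods count the different operations separately. Lan [8], Lan, Lee and Zhou [9], and Zhang and Jaillet [10] combine $O(\varepsilon^{-2})$ subgradients with only $O(\varepsilon^{-1})$ applications of a coupling matrix. Lower bounds of order $\varepsilon^{-1}$ appear in [14,15]. Nguyen and Gasnikov [11] treat Hölder-smooth saddle problems, and [12,13] treat functional and affine constraints through Lagrange multipliers. These results do not cover (1), where $I-T$ need not be monotone or continuous and multipliers need not exist. Moreover, sliding methods return averages, and an average of approximate fixed points of $T$ may have a large residual.

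The aim of this paper is to determine what each of the five operations in (1) costs. Let $\kappa_f,\kappa_h,\kappa_T,\kappa_S$ be the inverse relative tolerances defined in (3) below. Under the hypotheses of [1], our method makes $O(\kappa_i^2)$ calls to each $i\in\{f,h,T,S\}$ and

$$
O\big((\kappa_h+\kappa_S)\min\{\kappa_h+\kappa_S,\ \kappa_T+\kappa_S\}\big)
$$

matrix products. When every $\kappa_i\ge32$, no deterministic method with dimension-independent guarantees improves any of these five orders.

Quadratic counts are familiar from subgradient theory. The main contributions are the matrix count, its lower bound, and the attainment of all five counts by one method.

We also show how the matrix count falls to order $\kappa_h+\kappa_S$ as the Lipschitz constants of $T$ and $S$ decrease to one. In this refinement, a doubly logarithmic gap remains between the upper and lower bounds. Mild expansion of a single operator was studied, for a different question, by Diakonikolas [16].

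Section 2 collects the tools we need. Section 3 presents the method and its analysis, and Section 4 proves the lower bounds. Sections 5 and 6 treat sums of composite functions and some related problems. Section 7 concludes.

## 2. Preliminaries

The facts in this section can be found in [17,18]. All spaces are Euclidean, $\mathbb B(c,r)$ is a closed ball, $P_Y$ is the metric projection onto $Y$, and $t_+:=\max\{t,0\}$.

An operator $V$ with $\operatorname{Fix}V\neq\emptyset$ is *quasi-nonexpansive* (QNE) if $\|Vx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}V$. It is a *cutter* if $\langle x-Vx,z-Vx\rangle\le0$ for all such $x,z$.

**Fact 1.** *Every cutter is QNE. If $V$ is QNE, then $(I+V)/2$ is a cutter.*

**Fact 2.** *A real-valued convex function has a subgradient at every point, and its subgradients are bounded on bounded sets.*

**Fact 3.** *If $Y$ is closed and convex and $u\in Y$, then $\|P_Yc-u\|^2\le\|c-u\|^2-\|P_Yc-c\|^2$.*

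We will repeatedly use that, for QNE $V$ and fixed $x$, the function $u\mapsto\|Vx-u\|^2-\|x-u\|^2$ is affine and is nonpositive on $\operatorname{Fix}V$.

## 3. Method and Its Complexity

We keep the hypotheses of [1].

**Problem 1.** *Solve (1), assuming that its solution set $\Gamma$ is nonempty and that*

- (A1) *$f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex;*
- (A2) *$A\in\mathbb R^{m\times n}$ is nonzero;*
- (A3) *$T$ is QNE on $\mathbb R^n$ and $S$ is a cutter on $\mathbb R^m$;*
- (A4) *$X$ is a known compact convex set.*

In this section we use only that $S$ is QNE. Fix tolerances $\varepsilon,\delta_T,\delta_S>0$. We call $x$ *acceptable* if

$$
\|Tx-x\|\le\delta_T\quad\text{and}\quad\|SAx-Ax\|\le\delta_S. \tag{2}
$$

An *approximate solution* is an acceptable $x\in X$ with $F(x)\le F^*+\varepsilon$. As in [1,19], the condition on the objective is one-sided.

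We are given $c_0\in X$, numbers $R,a>0$ with $X\subset\mathbb B(c_0,R)$ and $\|A\|\le a$, and bounds $L_f,L_h$ on the subgradients of $f$ on $X$ and of $h$ on $\mathbb B(Ac_0,2aR)$. Such bounds exist by Fact 2. Put

$$
\kappa_f:=\max\Big\{1,\frac{L_fR}{\varepsilon}\Big\},\quad
\kappa_h:=\max\Big\{1,\frac{aL_hR}{\varepsilon}\Big\},\quad
\kappa_T:=\max\Big\{1,\frac R{\delta_T}\Big\},\quad
\kappa_S:=\max\Big\{1,\frac{aR}{\delta_S}\Big\}. \tag{3}
$$

Two given numbers $\theta_T,\theta_S\in[0,1]$ record optional information. If $\theta_T<1$, then $T$ is assumed to be $\sqrt{1+\theta_T}$-Lipschitz. **If $\theta_T=1$, nothing beyond (A3) is assumed.** The same convention applies to $S$. Put

$$
\kappa:=\kappa_h+\kappa_S,\qquad \tau:=1+\sqrt{\theta_T}\,\kappa_T+\sqrt{\theta_S}\,\kappa_S .
$$

A *call* to $f$ or $h$ returns the value and one subgradient, written $f'$ or $h'$. A call to $T$ or $S$ returns its value. A *product* is a multiplication by $A$ or $A^\top$. Other computations are not counted. For our method, these are vector operations and projections onto intersections of $X$ with explicit balls and half-spaces, including the test whether such an intersection is empty.

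Replacing $(A,h,S,L_h,\delta_S)$ by $(A/a,\ h(a\,\cdot),\ S(a\,\cdot)/a,\ aL_h,\ \delta_S/a)$, we may assume that $a=1$. Set

$$
L:=L_f+L_h,\qquad \varepsilon_0:=\varepsilon/3,\qquad \sigma_T:=\delta_T/24,\qquad\sigma_S:=\delta_S/24,
$$

$$
r:=\min\big\{R,\ \sigma_T/\sqrt{\theta_T},\ \sigma_S/\sqrt{\theta_S}\big\},\qquad C:=\operatorname{Fix}T\cap A^{-1}(\operatorname{Fix}S),
$$

where division by zero gives $+\infty$. Note that $R/r\le24\tau$. We also write

$$
Ju:=(u,Au),\qquad M(x,y):=Ax-y,\qquad\|(x,y)\|_\sigma^2:=\frac{\|x\|^2}{\sigma_T^2}+\frac{\|y\|^2}{\sigma_S^2}.
$$

Thus $MJ=0$ and $\|M\|^2\le2$.

The core of the method works in a ball of radius $r$ and gives each operation its own clock.

---

**Algorithm 1: Multirate Splitting Step.**

**Initialization:** Take a compact convex set $Y\subset X$, a point $c\in Y$ with $Y\subset\mathbb B(c,r)$, and a weight $\lambda>0$. Put $W:=Y\times\mathbb B(Ac,r)$. For each $i\in\{f,h,T,S,A\}$, split $(0,1]$ into the intervals $I^i_k:=((k-1)/N_i,k/N_i]$ and put $w^i_0:=Jc$.

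**Iterative Step:** At the start of $I^i_k$, compute $G^i_k$ from the table. In row $i$, $w_k=(x_k,y_k)$ stands for $w^i_k=(x^i_k,y^i_k)$.

| $i$ | $N_i$ | $\beta_i$ | $G^i_k$ |
|---|---|---|---|
| $f$ | $\max\{1,\lceil(2\lambda L_fr)^2\rceil\}$ | $N_f/r^2$ | $\lambda\,(f'(x_{k-1}),0)$ |
| $h$ | $\max\{1,\lceil(2\lambda L_hr)^2\rceil\}$ | $N_h/r^2$ | $\lambda\,(0,h'(y_{k-1}))$ |
| $T$ | $\lceil r^2/\sigma_T^2\rceil$ | $\sigma_T^{-2}$ | $\beta_T\,(x_{k-1}-Tx_{k-1},0)$ |
| $S$ | $\lceil r^2/\sigma_S^2\rceil$ | $\sigma_S^{-2}$ | $\beta_S\,(0,y_{k-1}-Sy_{k-1})$ |
| $A$ | $\lceil 2r/\sigma_S+\lambda L_hr\rceil$ | $N_A/r^2$ | $\frac{\beta_A}2M^\top M\big(w_{k-1}+\sum_{j<k}w_j\big)$ |

For $t\in(0,1]$, with $k_i$ determined by $t\in I^i_{k_i}$, put

$$
w(t):=P_W\left(\frac{\sum_i\big(\beta_iw^i_{k_i-1}-G^i_{k_i}\big)}{\sum_i\beta_i}\right).
$$

At the end of $I^i_k$, let $w^i_k$ be the mean of $w(\cdot)$ over $I^i_k$.

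**Output:** $(\bar x,\bar y):=\int_0^1w(t)\,dt$.

---

**Remark 1.** The path $w(\cdot)$ is piecewise constant with at most $\sum_iN_i$ pieces, so the algorithm is finite. The last row is the extrapolated dual step of Chambolle and Pock [20]. Mixing proximal terms that belong to different time scales is an idea used by Zhang and Jaillet [10], who build on [8,9].

A run also yields the following objects, where $\operatorname{av}$ is the average over $k=0,\dots,N_i-1$ for the clock concerned:

$$
\begin{aligned}
\ell(u)&:=\operatorname{av}\big[f(x^f_k)+\langle f'(x^f_k),u-x^f_k\rangle\big]+\operatorname{av}\big[h(y^h_k)+\langle h'(y^h_k),Au-y^h_k\rangle\big],\\
g(u)&:=\operatorname{av}\frac{\|Tx^T_k-u\|^2-\|x^T_k-u\|^2}{2\sigma_T^2}+\operatorname{av}\frac{\|Sy^S_k-Au\|^2-\|y^S_k-Au\|^2}{2\sigma_S^2},\\
v&:=(\operatorname{av}Tx^T_k,\ \operatorname{av}Sy^S_k),\qquad\nu:=\tfrac14\|J\bar x-v\|_\sigma^2 .
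\end{aligned}
$$

The functions $\ell$ and $g$ are affine, $\ell\le F$ on $\mathbb R^n$, and $g\le0$ on $C$. Forming these objects costs $O(1)$ further products.

**Lemma 1.** *For every $u\in Y$,*

$$
\lambda F(\bar x)+\nu<\lambda\ell(u)+g(u)+8. \tag{4}
$$

**Proof.** Since $Ju\in W$, the variational inequality for the projection that defines $w=w(t)$ can be written as

$$
\sum_i\Big[\langle G^i_{k_i},w-Ju\rangle+\frac{\beta_i}2\big(\|w-w^i_{k_i-1}\|^2+\|w-Ju\|^2-\|w^i_{k_i-1}-Ju\|^2\big)\Big]\le0 .
$$

Integrate over $t$, apply Jensen's inequality to the $i$th bracket on each $I^i_k$, and telescope. Since $\|Jc-Ju\|^2\le2r^2$, the quantities

$$
E_i:=\frac1{N_i}\sum_{k=1}^{N_i}\Big[\langle G^i_k,w^i_k-Ju\rangle+\frac{\beta_i}2\|w^i_k-w^i_{k-1}\|^2\Big]
$$

satisfy

$$
\sum_iE_i\le\sum_i\frac{\beta_ir^2}{N_i}\le5. \tag{5}
$$

We bound each $E_i$ from below, omitting superscripts. For every clock, the mean of $w_1,\dots,w_{N_i}$ is $(\bar x,\bar y)$. Put $e:=\|A\bar x-\bar y\|$.

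*The functions.* Let $l_k$ be the linearization of $f$ at $x_{k-1}$. Then $f(x_k)\le l_k(x_k)+2L_f\|x_k-x_{k-1}\|$. By Young's inequality, the $k$th bracket of $E_f$ is at least

$$
\lambda\big(f(x_k)-l_k(u)\big)-\frac{2\lambda^2L_f^2}{\beta_f}\ \ge\ \lambda\big(f(x_k)-l_k(u)\big)-\frac12 .
$$

The same argument applies to $h$. Convexity and $h(\bar y)\ge h(A\bar x)-L_he$ give

$$
E_f+E_h\ge\lambda\big(F(\bar x)-\ell(u)\big)-\lambda L_he-1. \tag{6}
$$

*The operators.* We use the identity

$$
\langle x-Tx,x^+-u\rangle+\tfrac12\|x^+-x\|^2=\tfrac12\|x^+-Tx\|^2-\tfrac12\big(\|Tx-u\|^2-\|x-u\|^2\big)
$$

with $(x,x^+)=(x_{k-1},x_k)$, and its analogue for $S$. Averaging gives

$$
E_T+E_S\ge\tfrac12\|(\bar x,\bar y)-v\|_\sigma^2-g(u). \tag{7}
$$

*The matrix.* Put $m_k:=Mw_k$ and $q_k:=m_0+\dots+m_k$, so that $q_0=0$. Since $MJu=0$ and $\|M\|^2\le2$, the $k$th bracket of $E_A$ is at least

$$
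\frac{\beta_A}2\langle q_{k-1}+m_{k-1},m_k\rangle+\frac{\beta_A}4\|m_k-m_{k-1}\|^2
=\frac{\beta_A}4\big(\|q_k\|^2-\|q_{k-1}\|^2+\|m_{k-1}\|^2\big).
$$

As $\|q_{N_A}\|=N_Ae$, we obtain

$$
E_A\ge\frac{N_A^2e^2}{4r^2}\ge\frac{e^2}{\sigma_S^2}+\frac{\lambda^2L_h^2e^2}4\ge\frac{e^2}{\sigma_S^2}+\lambda L_he-1. \tag{8}
$$

Finally, $\nu\le\frac12\|(\bar x,\bar y)-v\|_\sigma^2+e^2/(2\sigma_S^2)$. Inserting (6)–(8) into (5) gives $\lambda F(\bar x)+\nu\le\lambda\ell(u)+g(u)+7$. ∎

The next lemma bounds the residuals at points where the operators were never evaluated. It is in the spirit of the ergodic estimates for monotone operators in [21]. It needs the following condition.

(B) *$T=I$ or $\theta_T<1$; and $S=I$ or $\theta_S<1$.*

We will reduce the general problem to subproblems that satisfy (B).

**Lemma 2.** *Assume (B). Let $(g,v)$ be a convex combination of pairs produced by runs of Algorithm 1 with the same $Y$ and $c$. For $u\in Y$, the vector $b(u):=(u-Tu,\ Au-SAu)$ satisfies*

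$$
\|b(u)\|_\sigma^2\le-4g(u)+4\|Ju-v\|_\sigma^2+16. \tag{9}
$$

**Proof.** For $x\in Y$ we have $\theta_T\|u-x\|^2\le4\theta_Tr^2\le4\sigma_T^2$. Hence (B) gives $\|Tu-Tx\|^2\le\|u-x\|^2+4\sigma_T^2$. Expanding $Tu-Tx=(u-Tx)-(u-Tu)$, we get

$$
\|u-Tu\|^2\le-\big(\|Tx-u\|^2-\|x-u\|^2\big)+2\langle u-Tu,u-Tx\rangle+4\sigma_T^2 .
$$

The analogous inequality holds for $S$ at $Au$ and any $y\in\mathbb B(Ac,r)$. Divide by $\sigma_T^2$ and $\sigma_S^2$, average over the query points and the runs, and add:

$$
\|b(u)\|_\sigma^2\le-2g(u)+2\langle b(u),Ju-v\rangle_\sigma+8 .
$$

The middle term is at most $\frac12\|b(u)\|_\sigma^2+2\|Ju-v\|_\sigma^2$, which proves (9). ∎

To join local computations together, we use the following notion. An *$\eta$-certificate on $Y$* consists of an acceptable point $\hat x\in Y$, its value $F(\hat x)$, and an explicit closed polyhedron $H$ with

$$
H\cap Y=\emptyset,\qquad H\supset\{u\in C:F(u)<F(\hat x)-\eta\}.
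$$

We allow $\hat x$ to be absent, in which case $F(\hat x):=+\infty$ and $H\supset C$. An $\varepsilon$-certificate on $X$ provides an approximate solution, because the points of $\Gamma$ lie in $C\setminus H$.

In the absence of multipliers, no suitable weight $\lambda$ is known in advance. We bisect over its exponent, as Carmon and Hinder [22] do for step sizes, and then mix two neighboring runs.

**Lemma 3.** *Assume (B), and let $Y,c$ be as in Algorithm 1. Put $\lambda_j:=2^{-j}\cdot8/\varepsilon_0$, and let $j^*\ge0$ be the least integer with $\lambda_{j^*}Lr\le8$. An $\varepsilon_0$-certificate on $Y$ can be computed from $O(\log(2+j^*))$ runs of Algorithm 1 with distinct weights among $\lambda_0,\dots,\lambda_{j^*}$, and at most three evaluations of $F$. If $T=I$ and $S=I$, one run suffices.*

**Proof.** For every run, $\ell+g/\lambda\le F$ on $C$. Call a run *low* if $\nu\le24$, and *high* otherwise. A point $u$ is acceptable whenever $\|b(u)\|_\sigma^2\le24^2=576$.

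*Case 1: the run with weight $\lambda_0$ is low, or both operators are identities.* Take $\hat x:=\bar x$ and $H:=\{\ell+g/\lambda_0\le F(\bar x)-\varepsilon_0\}$. This set has the required inclusion, and it misses $Y$ by (4). Acceptability is trivial for identities. For a low run, (4) at $u=\bar x$ gives $-g(\bar x)\le8-\nu$. Then (9) gives $\|b(\bar x)\|_\sigma^2\le48+12\nu\le336$.

*Case 2: the run with weight $\lambda_{j^*}$ is high.* Since $F$ is $L$-Lipschitz on $X$, (4) gives $g(u)>\nu-8-2\lambda_{j^*}Lr>0$ for $u\in Y$. Take $H:=\{g\le0\}$, with $\hat x$ absent.

*Case 3: neither case holds.* Bisection over $j$ finds a low run with some weight $\lambda$ and a high run with weight $2\lambda$. Mark the objects of the high run by primes, and define

$$
\Delta:=\lambda\big(F(\bar x)-F(\bar x')\big),\qquad D:=\max\Big\{\Delta,\frac{\nu'-8}2\Big\}>8,\qquad s:=\frac8D,\qquad\hat x:=(1-s)\bar x+s\bar x' .
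$$

By (4),

$$
p:=\min_Y\Big(\ell+\frac g\lambda\Big)>F(\bar x)-\frac8\lambda,\qquad
p':=\min_Y\Big(\ell'+\frac{g'}{2\lambda}\Big)>F(\bar x')+\frac{\nu'-8}{2\lambda}.
$$

If $D=\Delta$, convexity gives $F(\hat x)\le F(\bar x)-8/\lambda<p$. Otherwise,

$$
F(\hat x)<(1-s)\Big(p+\frac8\lambda\Big)+s\Big(p'-\frac D\lambda\Big)\le\max\{p,p'\}.
$$

In both cases, the polyhedron

$$
H:=\{\ell+g/\lambda\le F(\hat x)\}\cap\{\ell'+g'/(2\lambda)\le F(\hat x)\}
$$

misses $Y$ and contains every $u\in C$ with $F(u)\le F(\hat x)$.

It remains to show that $\hat x$ is acceptable. Let $\hat g,\hat v,\hat\nu$ be the combinations of the two runs with coefficients $1-s$ and $s$. Convexity and (4) at $u=\hat x$ give

$$
-g(\hat x)\le8-\nu-s\Delta,\qquad -g'(\hat x)\le8-\nu'+2(1-s)\Delta .
$$

Since $s\Delta\le8$, it follows that $-\hat g(\hat x)\le8-\hat\nu+s(1-s)\Delta\le16-\hat\nu$. Moreover,

$$
\|J\hat x-\hat v\|_\sigma^2\le4\hat\nu,\qquad\hat\nu\le24(1-s)+s(2D+8)\le40 .
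$$

Now (9) gives $\|b(\hat x)\|_\sigma^2\le80+12\hat\nu\le560$. ∎

The next step passes from small balls to large ones. Ball subproblems serve as oracles in [23]; here the classical Fejér argument is enough.

**Lemma 4.** *Let $Y\subset X$ be compact and convex, with $c\in Y\subset\mathbb B(c,\rho)$, and let $0<\rho'\le\rho$. An $\eta$-certificate on $Y$ can be assembled, with no further calls or products, from at most $2(\rho/\rho')^2$ $\eta$-certificates on sets $Y\cap\mathbb B(c_k,\rho')$ with $c_k\in Y$.*

**Proof.** Put $c_1:=c$. Given $c_k$, obtain a certificate $(\hat x_k,H_k)$ on $Y\cap\mathbb B(c_k,\rho')$, and put $Y_k:=Y\cap H_1\cap\dots\cap H_k$. If $Y_k=\emptyset$, then $H_1\cap\dots\cap H_k$ and an $\hat x_j$ of least value form a certificate on $Y$.

Otherwise, put $c_{k+1}:=P_{Y_k}c_k$. Since $c_{k+1}\in Y\cap H_k$, we have $\|c_{k+1}-c_k\|>\rho'$. If $u\in Y_K$, Fact 3 gives $K\rho'^2\le\|c-u\|^2\le\rho^2$. Hence at most $1+(\rho/\rho')^2$ certificates are used. ∎

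Below a certain radius, a function or an operator can be removed from the problem altogether. Put

$$
\rho_f:=\min\Big\{R,\frac{\varepsilon_0}{2L_f}\Big\},\quad\rho_h:=\min\Big\{R,\frac{\varepsilon_0}{2L_h}\Big\},\quad\rho_T:=\min\Big\{R,\frac{\delta_T}4\Big\},\quad\rho_S:=\min\Big\{R,\frac{\delta_S}4\Big\},
$$

so that $R/\rho_i\le6\kappa_i$. We define *freezing at $c$* as follows.

- Freezing $f$ replaces it by its linearization at $c$.
- Freezing $h$ adds the linearization of $h\circ A$ at $c$ to $f$ and replaces $h$ by $0$.
- Freezing $T$ or $S$ replaces it by the identity.

**Lemma 5.** *Let $i\in\{f,h,T,S\}$ and $c\in Y\subset X\cap\mathbb B(c,\rho_i)$. An $\eta$-certificate on $Y$ for the problem with $i$ frozen at $c$ can be converted into a certificate for the unfrozen problem. Its accuracy is $\eta+\varepsilon_0$ if $i\in\{f,h\}$, and $\eta$ otherwise. Freezing and conversion together use at most two calls to $i$ and no other calls. They use $O(1)$ products if $i\in\{h,S\}$, and none otherwise.*

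**Proof.** For $i\in\{f,h\}$, the frozen objective $\tilde F$ satisfies $\tilde F\le F$ on $\mathbb R^n$ and $F\le\tilde F+\varepsilon_0$ on $Y$. Thus $F(u)<F(\hat x)-\eta-\varepsilon_0$ implies $\tilde F(u)<\tilde F(\hat x)-\eta$. We keep $\hat x$ and $H$, and correct the value with one call to $i$.

For $i=T$, freezing enlarges $C$. If $\hat x$ is absent or $\|T\hat x-\hat x\|\le\delta_T$, we keep the certificate. Otherwise, take

$$
H':=\{u:\|T\hat x-u\|\le\|\hat x-u\|\}\supset C .
$$

By the triangle inequality, every $u\in H'$ satisfies $\|u-\hat x\|>\delta_T/2\ge2\rho_T$. So $H'$ misses $Y$ and is a certificate with no point.

For $i=S$, argue in the same way with $\{u:\|SA\hat x-Au\|\le\|A\hat x-Au\|\}$, using $\|A\|\le1$. ∎

---

**Algorithm 2: Multirate Fixed-Point Subgradient Splitting Method.**

**Initialization:** List those $i\in\{f,h,T,S\}$ with $\rho_i\ge r$, in order of nonincreasing $\rho_i$. Start with $Y=X$, center $c_0$ and radius $R$.

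**Recursive Step:** Compute a certificate on $Y$ as follows.

1. If $h$ and $S$ are both frozen, replace $A$ by $0$.
2. If the list is nonempty, let $i$ be its first entry and apply Lemma 4 with $\rho'=\rho_i$. For each set that the lemma requests, freeze $i$ at its center, recurse with the rest of the list, and convert the result by Lemma 5.
3. If the list is empty, apply Lemma 4 with $\rho'=r$ and treat each requested set by Lemma 3.

**Output:** The point of the resulting certificate on $X$.

---

**Theorem 1.** *Algorithm 2 returns an approximate solution of Problem 1. With absolute implied constants, it uses*

$$
O(\kappa_f^2),\qquad O(\kappa_h^2),\qquad O(\Lambda\kappa_T^2),\qquad O(\Lambda\kappa_S^2)
$$

*calls to $f,h,T,S$, respectively, and*

$$
O\big(\Lambda\,\kappa\min\{\kappa,\tau\}\big)
$$

*products. Here $\Lambda=1$ if $\theta_T=\theta_S=1$, that is, under (A1)–(A4) alone, and also if $L_f=L_h=0$. In the remaining cases, $\Lambda=\log\log(16+\kappa_f+\kappa_h)$.*

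**Proof.** *Correctness.* Lemmas 1–5 apply to the frozen problems. Adding an affine function to $f$ leaves its linearization error unchanged, and every frozen objective is $L$-Lipschitz on $X$. Step 1 changes neither $F$, nor $C$, nor acceptability, and the lemmas do not use $A\neq0$.

If $\theta_T=1$, then $r\le\rho_T$, so $T$ is frozen before Step 3. The same holds for $S$. Hence (B) holds whenever Lemma 3 is used. At most two functions are frozen, so the final certificate has accuracy at most $3\varepsilon_0=\varepsilon$.

*Number of subproblems.* The recursion has at most five levels. By Lemma 4, a level of radius $\rho$ contains at most $32(R/\rho)^2$ subproblems. Each subproblem on the last level uses $O(\Lambda)$ runs of Algorithm 1. Indeed, $j^*=O(\log(2+\kappa_f+\kappa_h))$ in general, $j^*=0$ if $L=0$, and both operators are frozen if $\theta_T=\theta_S=1$.

*Calls.* If $\rho_i\ge r$, then $i$ is called only in Lemma 5. This gives $O(R^2/\rho_i^2)=O(\kappa_i^2)$ calls.

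Suppose that $\rho_i<r$, and consider one use of Lemma 3. For $i\in\{T,S\}$, each run makes $O(r^2/\rho_i^2)$ calls to $i$. For $i\in\{f,h\}$, all runs share their first query, and the run with weight $\lambda_j$ makes at most $64\cdot4^{-j}r^2/\rho_i^2$ others. The weights are distinct, so the total is $O(r^2/\rho_i^2)$, including the evaluations of $F$. Multiplying by $32R^2/r^2$ gives the stated bounds.

*Products.* If $i\in\{h,S\}$ is frozen, this costs $O(R^2/\rho_i^2)$ products in all, and $R/\rho_i\le\min\{6\kappa,24\tau\}$. If both are frozen, there are no other products.

Otherwise, $r>\min\{\rho_h,\rho_S\}\ge R/(6\kappa)$. Each run then costs $O(N_A)=O(1+\kappa r/R)=O(\kappa r/R)$ products. The last level therefore costs $O(\Lambda\kappa R/r)$, and $R/r\le\min\{6\kappa,24\tau\}$. ∎

The following consequence can be compared directly with [1, Theorem 1].

**Corollary 1.** *Let $x_k$ be the output of Algorithm 2 for $\varepsilon=\delta_T=\delta_S=2^{-k}$. Both residuals of $x_k$ are at most $2^{-k}$. With constants that depend on the instance, the following hold.*

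1. *$f(Tx_k)+h(SAx_k)\le F^*+O(2^{-k})$ for every $k$.*
2. *With $\theta_T=\theta_S=1$, computing $x_1,\dots,x_k$ takes $O(4^k)$ calls and products. If $T$ and $S$ are nonexpansive, the choice $\theta_T=\theta_S=0$ takes $O(2^k\log(k+1))$ products.*
3. *Suppose that, for $V\in\{T,S\}$, the conditions $u_k\to u$ and $Vu_k-u_k\to0$ imply $Vu=u$. Then $F(x_k)\to F^*$ and $\operatorname{dist}(x_k,\Gamma)\to0$.*

**Proof.** The first claim follows from (2), since $f$ and $h$ are Lipschitz on bounded sets. The second follows by summing the bounds of Theorem 1. In the third, every cluster point is feasible and has value at most $F^*$, and $X$ is compact. ∎

## 4. Optimality of the Method

Fix $R,a,L_f,L_h,\theta_T,\theta_S$ and the tolerances. Consider any deterministic method that is given these numbers, the dimensions, $X$ and $c_0$, and accesses the other data only through calls and products. Suppose that it returns an approximate solution for every instance with these parameters and every choice of subgradients.

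Let $\mathcal N_f,\mathcal N_h,\mathcal N_T,\mathcal N_S,\mathcal N_A$ be its worst-case counts over all dimensions. We call the method *dimension-free* if their sum $\mathcal N$ is finite.

We first reduce to queries of a special form, by the rotation argument of [24,25]. A *model instance* has $c_0=0$ and $X=\{x:\|x\|\le R,\ \xi=0\}$, where $\xi$ is the first coordinate of $x$. The coordinate $\xi$ is *discovered* from the start. Any other coordinate of either space becomes discovered when it is nonzero in an answer

$$
f'(x),\quad h'(y),\quad Tx-x,\quad Sy-y,\quad Ax\quad\text{or}\quad A^\top y .
$$

**Lemma 6.** *Given a dimension-free method and a model instance, there is a sequence of queries, at most $\mathcal N_i$ of type $i$, followed by an approximate solution, such that each query and the solution are supported on previously discovered coordinates.*

**Proof.** Increase both dimensions by $\mathcal N+1$. For matrices $P,Q$ with orthonormal columns and $Pe_1=e_1$, consider the data

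$$
f(P^\top x),\quad h(Q^\top y),\quad QAP^\top,\quad x+P(T-I)(P^\top x),\quad y+Q(S-I)(Q^\top y),
$$

with $X$ of the same form. Up to rotations, the new operators are direct sums of the old ones with identities. So the new instance has the same parameters and optimal value, and $P^\top$ maps its approximate solutions to approximate solutions of the model.

Run the method while constructing $P$ and $Q$. Answer each query as if its undiscovered model coordinates were zero. When a coordinate is discovered, choose its column orthogonal to the earlier columns and to all queries made so far in that space. At the end, choose the remaining columns in the same way, those of $P$ being orthogonal to the output as well. The added dimensions leave room for these choices.

All answers agree with the final $P$ and $Q$. The images of the queries and the output under $P^\top$ and $Q^\top$ form the required sequence. ∎

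**Theorem 2.** *Let $\kappa_f,\kappa_h,\kappa_T,\kappa_S\ge32$ and $\theta_T,\theta_S\in[0,1]$. There is an absolute constant $c_*>0$ such that every deterministic dimension-free method satisfies*

$$
\mathcal N_i\ge c_*\kappa_i^2\quad(i=f,h,T,S),\qquad\mathcal N_A\ge c_*\,\kappa\min\{\kappa,\tau\}.
$$

*This holds even if $T$ and $S$ are further required to be $\sqrt2$-Lipschitz cutters.*

The first step of the proof is classical [24], and the second adapts the shift construction for fixed-point problems (see [26]). The third places linear chains, as in [14,15], between nonlinear gates. This pattern is known from nonconvex lower bounds [27]. The new difficulty is to make the gates quasi-nonexpansive without revealing their fixed points.

**Proof.** By scaling, assume $R=a=\varepsilon=1$. Then $L_f=\kappa_f$, $L_h=\kappa_h$, $\delta_T=1/\kappa_T$ and $\delta_S=1/\kappa_S$. We apply Lemma 6 to several model instances. Functions that we do not specify are zero, and operators and matrices that we do not specify are identities. When $A$ copies a coordinate into the second space, we give both copies the same name and count it as discovered once either copy is.

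*Step 1: calls to $f$ and $h$.* Let $d:=\lceil\kappa_f^2\rceil-1$ and $f(\xi,u):=\kappa_f\max_{l\le d}u_l$, with subgradients chosen along coordinate axes. Then $F^*=-\kappa_f/\sqrt d<-1$, so an approximate solution has all $u_l<0$. Only calls to $f$ discover new coordinates, one at a time. Hence $\mathcal N_f\ge d$. Using $h$ in place of $f$ gives $\mathcal N_h\ge\kappa_h^2-1$.

*Step 2: calls to $T$ and $S$.* Put $\gamma:=4/\kappa_T$ and $q:=\sqrt{1-\gamma^2}$, and choose $d$ with $q^{2d}<1/4$. Let $\Pi$ be the shift on $\mathbb R^d$ with $\Pi e_l=e_{l+1}$ for $l<d$ and $\Pi e_d=0$. Let $z_l:=\gamma q^{l-1}$, and define

$$
V(\xi,u):=\big(\gamma\|u-z\|,\ \gamma e_1+q\Pi u\big),\qquad T:=(I+V)/2 .
$$

The map $V$ is nonexpansive because $\gamma^2+q^2=1$, and it fixes $(0,z)\in X$.

After $k$ calls to $T$, no $u_l$ with $l>k$ is discovered. If $k\le1/(2\gamma^2)$, then $q^{2k}\ge1/2$, and the output $(0,u)$ satisfies $\|u-z\|^2\ge q^{2k}-q^{2d}>1/4$. Its residual then exceeds $\gamma/4=\delta_T$. Hence $\mathcal N_T>\kappa_T^2/32$. The same argument applies to $S$.

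*Step 3: products.* Let $K,N\ge1$ be integers with

$$
N=\big\lfloor\kappa/(64\sqrt K)\big\rfloor. \tag{10}
$$

Put $d:=\mathcal N+1$, $b:=1/(2\sqrt K)$ and $b':=1/(2\sqrt d)$. The coordinates of $x$ are

$$
\xi,\qquad\omega_1,\dots,\omega_d,\qquad u_{j,l}\quad(1\le j\le K,\ 0\le l\le N).
$$

*(a) The chains.* Let $\alpha_0=\alpha_N=N^{-1/2}$, and let $\alpha_l=1$ for $0<l<N$. Define

$$
(Dx)_{j,l}:=\tfrac12(\alpha_lu_{j,l}-\alpha_{l-1}u_{j,l-1})\qquad(1\le j\le K,\ 1\le l\le N).
$$

Then $\|D\|\le1$. Telescoping and the Cauchy–Schwarz inequality give

$$
|u_{j,N}-u_{j,0}|\le2N\|Dx\|. \tag{11}
$$

Let $z$ be the point with $\xi=0$, all $\omega_l=b'$, $u_{j,0}=u_{j,N}=b$, and $u_{j,l}=b/\sqrt N$ otherwise. Then $Dz=0$ and $\|z\|^2\le\frac14+3Kb^2=1$.

Given a QNE operator $V$ that fixes $z$, put $U:=(I+V)/2$ and

$$
Ax:=\tfrac12(x,Dx),\qquad h(y',y''):=\kappa_h\|y''\|,\qquad S(y',y''):=(S_0y',0).
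$$

At $y''=0$, the subgradient of $h$ is chosen to be zero. For $i\in\{T,S\}$, we *place $V$ in $i$* as follows.

- If $i=T$, take $T:=U$ and $S_0:=I$.
- If $i=S$, take $T:=I$ and $S_0y':=\frac12U(2y')$.

In both cases $T$ and $S$ are cutters, $z$ is feasible, and $F^*=0$. Every approximate solution satisfies $\|Dx\|\le2/\max\{\kappa_h,\kappa_S\}\le4/\kappa$. By (2), (10) and (11), it also satisfies

$$
\|Vx-x\|\le4/\kappa_i,\qquad|u_{j,N}-u_{j,0}|\le b/4\quad(1\le j\le K). \tag{12}
$$

*(b) Counting products.* Order the coordinates $u_{j,l}$ and the rows $(j,l)$ of $D$ as

$$
u_{1,0},\ (1,1),\ u_{1,1},\ \dots,\ (1,N),\ u_{1,N},\ u_{2,0},\ \dots,\ u_{K,N}.
$$

A product advances the last discovered position in this list by at most one. A call to $f$ or $h$ does not advance it. Suppose that $V$ has the following two properties.

- (V1) During the run, the only entries of the list at which $Vx-x$ can be nonzero are $u_{1,0}$ and those $u_{j,0}$ with $u_{j-1,N}\ne0$.
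- (V2) Every $x\in X$ that satisfies (12) has $u_{K,N}\neq0$.

By (V1), a call to $T$ or $S$ can only advance the position by one, and only onto some $u_{j,0}$. By (V2), the end of the list must be reached. The other $2NK$ advances require products, so

$$
\mathcal N_A\ge2NK\ge\kappa\sqrt K/64. \tag{13}
$$

*(c) One chain.* Take $K=1$, which is allowed because $\kappa\ge64$. Place in $T$ the projection $V$ onto $\{u_{1,0}\ge b\}$, where $b=1/2$. Property (V1) is clear. Since $4/\kappa_T\le b/4$, (12) gives $u_{1,0}\ge3b/4$ and $u_{1,N}\ge b/2$, which is (V2). Hence

$$
\mathcal N_A\ge\kappa/64. \tag{14}
$$

*(d) The gates.* Fix $i\in\{T,S\}$, and put

$$
\mu:=\theta_i/7,\qquad t_i:=\min\{\sqrt\mu\,\kappa_i/32,\ \kappa/64\}.
$$

Suppose that $t_i\ge1$, and take $K:=\lfloor t_i^2\rfloor$. Then $N\ge1$. With the conventions $\omega_0:=b'$ and $u_{0,N}:=b$, let $G(x)$ be the vector with entries

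$$
G_{\omega_l}:=\min\{(\omega_{l-1})_+,\ (b'-\omega_l)_+\},\qquad
G_{u_{j,0}}:=\min\Big\{(u_{j-1,N})_++\frac{(\omega_d)_+}{\sqrt K},\ (b-u_{j,0})_+\Big\},
$$

and zeros elsewhere. We place in $i$ the operator

$$
Vx:=x+\mu G(x)+\big(\sqrt\mu\,\|G(x)\|-\xi\big)e_\xi .
$$

*$V$ is QNE.* If $G(x)=0$, induction gives $\omega_l\ge b'$ for all $l$. In particular $\omega_d>0$, which forces $u_{j,0}\ge b$ for all $j$. The converse is immediate. Therefore

$$
\operatorname{Fix}V=\{x:\ \xi=0,\ \ \omega_l\ge b'\text{ for all }l,\ \ u_{j,0}\ge b\text{ for all }j\}\ni z .
$$

Let $p\in\operatorname{Fix}V$. The entries of $G(x)$ are nonnegative, and each positive entry is at most the corresponding entry of $p-x$. So $\langle G(x),p-x\rangle\ge\|G(x)\|^2$, and

$$
\|Vx-p\|^2\le\|x-p\|^2-\xi^2-(2\mu-\mu^2-\mu)\|G(x)\|^2\le\|x-p\|^2 .
$$

*$V$ is $\sqrt{1+\theta_i}$-Lipschitz.* Write $\Delta$ for the difference between values at two points. Then

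$$
(\Delta G_{\omega_l})^2\le(\Delta\omega_{l-1})^2+(\Delta\omega_l)^2,\qquad
(\Delta G_{u_{j,0}})^2\le2(\Delta u_{j-1,N})^2+\frac2K(\Delta\omega_d)^2+(\Delta u_{j,0})^2 .
$$

Summing gives $\|\Delta G\|^2\le3\|\Delta x\|^2$. Since $\mu\le1/7$,

$$
\|\Delta V\|^2\le\big((1+\sqrt3\mu)^2+3\mu\big)\|\Delta x\|^2\le(1+7\mu)\|\Delta x\|^2 .
$$

The operator in which $V$ is placed inherits this Lipschitz bound, and the other operator is nonexpansive.

*Property (V1).* For $l\ge2$, the entry $G_{\omega_l}$ vanishes unless $\omega_{l-1}\neq0$. Products only copy the $\omega_l$. As $d>\mathcal N$, the coordinate $\omega_d$ is never discovered. So $\omega_d=0$ at every query, and (V1) follows from the definition of $G$.

*Property (V2).* On $X$ we have $\xi=0$, so (12) gives

$$
\|G(x)\|\le\frac4{\sqrt\mu\,\kappa_i}\le\frac1{8\sqrt K}=\frac b4 .
$$

If $u_{j-1,N}\ge b/2$, the bound $G_{u_{j,0}}\le b/4$ forces $u_{j,0}\ge3b/4$. Then $u_{j,N}\ge b/2$ by (12). Induction from $u_{0,N}=b$ gives $u_{K,N}\ge b/2$.

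Thus (13) holds, and $K\ge t_i^2/2$ gives $\mathcal N_A\ge\kappa t_i/(64\sqrt2)$. Together with (14), this yields

$$
\mathcal N_A\ge\frac{\kappa}{64\sqrt2}\max\{1,t_T,t_S\}\ge c_*\,\kappa\min\{\kappa,\tau\}.\qquad∎
$$

**Remark 2.** For $\theta_T=\theta_S=1$, Theorems 1 and 2 match up to absolute constants in all five counts. Each lower bound holds however large the other four counts are, provided they are finite. For example, let $R=a=L_f=L_h=1$, $\delta_T=\delta_S=\delta$ and $\varepsilon,\delta\le1/32$. The optimal number of products is then as follows.

| Operators | Order of the number of products | Gap between the bounds |
|---|---|---|
| (A3) only | $(\varepsilon^{-1}+\delta^{-1})\,\delta^{-1}$ | constant |
| also $\sqrt{1+\theta}$-Lipschitz, $\theta<1$ | $(\varepsilon^{-1}+\delta^{-1})(1+\sqrt\theta\,\delta^{-1})$ | $O(\log\log\varepsilon^{-1})$ |
| also nonexpansive | $\varepsilon^{-1}+\delta^{-1}$ | $O(\log\log\varepsilon^{-1})$ |

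## 5. Convex Minimization Involving a Sum of Composite Functions

As in [1, Section 4], the method extends to

$$
\text{minimize } f(x)+\sum_{j=1}^lh_j(A_jx)\quad\text{subject to } x\in X\cap\operatorname{Fix}T,\ \ A_jx\in\operatorname{Fix}S_j\ \ (1\le j\le l), \tag{15}
$$

where the $h_j$ are convex, the $A_j$ are nonzero, the $S_j$ are cutters, and a solution exists. Put

$$
Ax:=(A_jx)_j,\qquad h(y):=\sum_jh_j(y_j),\qquad Sy:=(S_jy_j)_j .
$$

We may take $a^2=\sum_j\|A_j\|^2$ and $\theta_S=\max_j\theta_{S_j}$. Define the remaining parameters from these data as in Section 3.

**Corollary 2.** *Algorithm 2 finds $x\in X$ whose value exceeds the optimal value of (15) by at most $\varepsilon$, with*

$$
\|Tx-x\|\le\delta_T,\qquad\sum_j\|S_jA_jx-A_jx\|^2\le\delta_S^2 .
$$

*Each $h_j$, $S_j$ and $A_j$ is used within the bound that Theorem 1 gives for $h$, $S$ and $A$, respectively.*

**Proof.** The operator $S$ is a cutter with $\operatorname{Fix}S=\prod_j\operatorname{Fix}S_j$, so (15) is an instance of Problem 1. One call or product in the product space uses each component once. ∎

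## 6. Related Problems

### 6.1. Least-Squares and Monotone Inclusion Constraints

Let $S=I$, and let $T$ be a Landweber operator or the resolvent of a maximally monotone operator. Then $T$ is nonexpansive. Take $\theta_T=\theta_S=0$ and $\delta_S=aR$. Theorem 1 gives $O(\Lambda\kappa_h)$ products with $A$ and $A^\top$, however small $\delta_T$ is. This covers the fused lasso problem of [1].

### 6.2. Nonsmooth Functional Constraints

Let $S=I$, and let $T$ be the subgradient projection for a convex function $\varphi$. This cutter may be discontinuous, and its residual at an infeasible point is $\varphi(x)/\|\varphi'(x)\|$. Take $\theta_T=\theta_S=1$ and $\delta_S=aR$. Theorem 1 gives a point with

$$
F(x)\le F^*+\varepsilon,\qquad\varphi(x)\le\delta_T\sup_X\|\varphi'\|
$$

after $O(\kappa_h\min\{\kappa_h,\kappa_T\})$ products. No Slater point is needed.

### 6.3. The Split Common Fixed Point Problem

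Let $f=h=0$, so that $\Lambda=1$. For $\kappa_T,\kappa_S\ge64$ and all $\theta_T,\theta_S\in[0,1]$, the optimal counts for deterministic dimension-free methods are $\Theta(\kappa_T^2)$ calls to $T$, $\Theta(\kappa_S^2)$ calls to $S$, and $\Theta(\kappa_S\min\{\kappa_S,\tau\})$ products.

The upper bounds are those of Theorem 1. For the lower bounds, Steps 2 and 3 of the proof of Theorem 2 apply with $h=0$ and with $\kappa_S$ in place of $\kappa$, since the constraint on $S$ alone gives $\|Dx\|\le2/\kappa_S$.

## 7. Conclusions

We gave a splitting method for problem (1) that certifies objective accuracy and approximate feasibility after finitely many steps, under the hypotheses of [1]. For these hypotheses and small tolerances, its five operation counts are simultaneously optimal among deterministic dimension-free methods. For nonexpansive and mildly expansive operators it needs fewer matrix products. There, we have not decided whether the factor $\Lambda$ is necessary when the objective is nonzero. The lower bounds do not cover randomized methods, and we have not studied the arithmetic cost of the auxiliary projections.
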